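# Following the Leader on Stationary Data: Diffusive Losses and a Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear prediction, follow the leader (FTL) is well understood when the losses are independent, and on curved constraint sets when the running mean of the losses avoids the origin. We ask how it behaves when the losses are merely stationary. For ergodic losses, we show that FTL has sublinear regret on every convex body if and only if no nontrivial linear functional of the losses telescopes. Our main result concerns losses whose centred partial sums obey Donsker's invariance principle with a nonsingular covariance. No mixing condition or rate of convergence is assumed. In dimension $d$ the regret is then at most $n^{\alpha_d+o(1)}$ in probability, where $\alpha_d=1/2$ for $d\le3$ and $\alpha_d=(d-2)/(d-1)$ for $d\ge4$. This exponent is attained in every dimension. On polytopes and on strongly convex sets, the bound improves to $n^{1/2+o(1)}$ in all dimensions.

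## 1 Introduction

Huang, Lattimore, György and Szepesvári (2017) identified two situations in which FTL has very small regret against linear losses. If the constraint set is strongly convex and the average loss stays away from zero (the *growth condition*), the regret is logarithmic. If the set is a polytope and the losses are i.i.d. with a generic mean, the expected regret is bounded. Part of their motivation was passively collected data, such as weather records, for which neither an adversary nor a precise stochastic model is convincing.

The customary model for such data is a stationary process, and we ask what FTL achieves in that model. For i.i.d. losses, its expected regret is $O(\sqrt n)$ on every convex body. That argument needs the current leader to be independent of the next loss, and some assumption must take its place: the usual alternating counterexample for FTL becomes stationary once its phase is randomized.

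We first show that for ergodic losses there is only one obstruction to sublinear regret, namely a direction in which the losses telescope. To obtain rates, we assume only that the cumulative losses look like a nondegenerate Brownian motion at large scales. This assumption describes the sums at resolution $\sqrt n$, whereas the regret depends on their position at resolution one. Nevertheless, it determines the worst-case regret exponent, which is

$$
\alpha_d=\begin{cases}1/2,& d\le 3,\\[2pt] \dfrac{d-2}{d-1},& d\ge 4.\end{cases}
$$

Thus FTL matches the exponent of regularized algorithms on every convex body precisely when $d\le3$. In dimension four its regret can be $n^{2/3-o(1)}$. The two families studied by Huang et al. escape this effect: on polytopes and strongly convex sets the bound is $n^{1/2+o(1)}$ in every dimension, with no condition on the mean.

The threshold has a simple explanation. By stationarity, we may start the algorithm at a random time. FTL then becomes a perturbed-leader algorithm, whose perturbation is a random point on the path of the cumulative loss. A Brownian path has dimension two, which is enough to smooth the choice of a point on the $(d-1)$-dimensional boundary of the constraint set only when $d-1\le2$.

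We know of no earlier analysis of FTL at this level of generality. Molinaro (2020), Kerdreux et al. (2020) and Tsuchiya and Ito (2024) extend the theory of curved sets under growth, sign or independence assumptions, the last also allowing corruptions. Agarwal and Duchi (2013) study online algorithms on dependent data under mixing conditions. Several of our ideas have precedents. Stabilization by perturbation is due to Hannan (1957) and Kalai and Vempala (2005). The compactification in Theorem 3.1 follows Karlsson and Ledrappier (2006). Schmidt (1998) and Conze (1999) deduced a unit-scale property, recurrence, from a central limit theorem, and our accumulation of gains over most scales is inspired by Hochman and Shmerkin (2012). The process in our lower bound is in the spirit of Burton and Denker (1987) and Volný (1999), who constructed Gaussian limits in arbitrary aperiodic ergodic systems.

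## 2 Preliminaries: FTL and stationary losses

The constraint set $\mathcal W\subset\mathbb R^d$ is a convex body, that is, a nonempty compact convex set. In round $t$ the learner chooses $w_t\in\mathcal W$ and then observes $f_t\in\mathbb R^d$. Its regret is

$$
R_n=\sum_{t=1}^n\langle f_t,w_t\rangle-\min_{w\in\mathcal W}\sum_{t=1}^n\langle f_t,w\rangle .
$$

All norms are Euclidean. The losses are bounded, and we rescale so that $\mathcal W$ and all the $f_t$ lie in the unit ball. Put $g_t=-f_t$ and $S_t=g_1+\dots+g_t$. FTL chooses any $w_t\in\operatorname{argmax}_{w\in\mathcal W}\langle w,S_{t-1}\rangle$. Our upper bounds hold for every way of breaking ties.

The sequence $(f_t)$ is always strictly stationary. We extend it to $t\in\mathbb Z$, keeping $S_0=0$ and $S_t-S_{t-1}=g_t$. Let $\mu=\mathbb E g_1$ and $Z_t=S_t-t\mu$. We call the losses **diffusive** if

$$
\big(n^{-1/2}Z_{nu}\big)_{0\le u\le1},
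$$

linearly interpolated, converges in law in $C([0,1],\mathbb R^d)$ to a Brownian motion with nonsingular covariance.

We write $\Pi_E$ for the orthogonal projection onto a subspace $E$. Unless stated otherwise, the constants $c,C>0$ depend only on $d$.

### 2.1 Support functions

Let $\Phi(x)=\max_{w\in\mathcal W}\langle w,x\rangle$. The set of maximizers is $\partial\Phi(x)$, so $w_t\in\partial\Phi(S_{t-1})$. Define

$$
A(x,r)=\bigcup_{\|y-x\|\le r}\partial\Phi(y),\qquad \delta(x,r)=\operatorname{diam}A(x,r).
$$

The function $\delta$ is at most $2$, is nondecreasing in $r$, and satisfies $\delta(ax,ar)=\delta(x,r)$ for $a>0$.

Telescoping gives the regret identity of Huang et al. (2017, Proposition 3.1):

$$
R_n=\sum_{t=1}^nD_t,\qquad D_t=\Phi(S_t)-\Phi(S_{t-1})-\langle w_t,g_t\rangle=\Phi(S_t)-\langle w_t,S_t\rangle. \tag{1}
$$

Since $\langle w_{t+1}-w_t,S_{t-1}\rangle\le0$, we have

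$$
0\le D_t\le\langle w_{t+1}-w_t,g_t\rangle\le\|w_{t+1}-w_t\|\le\delta(S_t,1). \tag{2}
$$

## 3 Stationary analysis of FTL

We begin by deciding when the regret is sublinear. For ergodic losses, call a unit vector $u$ *telescoping* if $\langle u,g_1\rangle$ is not almost surely zero and the laws of $\langle u,S_n\rangle$, $n\ge1$, are tight. By a theorem of Schmidt (1977), tightness holds exactly when $\langle u,g_t\rangle$ is a coboundary. This means that $\langle u,g_t\rangle=U_t-U_{t-1}$, where $U_t$ is a fixed real measurable function of the loss sequence shifted by $t$.

**Theorem 3.1.** *Let the losses be stationary and ergodic. Then $R_n/n\to0$ almost surely, for every $\mathcal W$ and every tie-breaking rule, if and only if there is no telescoping direction.*

*Proof.* Let $\mathcal C$ be the closure of $\{\Phi(x+\cdot)-\Phi(x):x\in\mathbb R^d\}$ under locally uniform convergence. It is compact by the Arzelà–Ascoli theorem. Let $\Omega$ be the compact space of sequences $\omega=(g_t)$ in the unit ball. Define a continuous map of $\Omega\times\mathcal C$ by

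$$
\mathcal T(\omega,\varphi)=\big(\text{shift of }\omega,\ \varphi(g_1+\cdot)-\varphi(g_1)\big).
$$

The function $\rho(\omega,\varphi)=\varphi(g_1)+\varphi(-g_1)$ is continuous. By (1) and the subgradient inequality, $D_t\le\rho(\mathcal T^{t-1}(\omega,\Phi))$.

For almost every $\omega$, the empirical distribution of its shifts converges to the law of the process. Suppose that $\limsup R_n/n>0$ for one such $\omega$. A weak limit of the empirical measures of the orbit of $(\omega,\Phi)$ is then a $\mathcal T$-invariant measure $Q$ with $\int\rho\,dQ>0$, whose first marginal is the law of the process. Since that law is ergodic, we may replace $Q$ by an ergodic component with the same two properties.

The recession function $y\mapsto\lim_{a\to\infty}\varphi(ay)/a$ is unchanged by $\mathcal T$. Hence, $Q$-almost surely, it is the support function of one fixed convex body $K$, which contains all subgradients of $\varphi$. Choose $v$ in the relative interior of $K$ and let $E=\operatorname{span}(K-v)$. The function $\varphi-\langle v,\cdot\rangle$ is constant along $E^\perp$ and grows at least linearly on $E$. Since $\int\rho\,dQ>0$, the vector $\Pi_Eg_1$ is not almost surely zero.

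Let $m(\varphi)$ be the mean of the density on $E$ proportional to $\exp(\langle v,\cdot\rangle-\varphi)$. Then $m\circ\mathcal T=m-\Pi_Eg_1$, so

$$
\Pi_ES_n=m-m\circ\mathcal T^n .
$$

The two terms on the right have the same law, which does not depend on $n$. These sums are therefore tight, and $E$ contains a telescoping direction.

Conversely, let $u$ be telescoping, so that $\langle u,S_t\rangle=U_t-U_0$. Take $\mathcal W=[-u,u]$ and break ties in favour of $-u$. For $\eta>0$, we have $D_t\ge2\eta$ whenever $U_{t-1}\le U_0$ and $U_t>U_0+\eta$.

If $0<\mathbb P(U_0\le a)<1$, ergodicity gives $\mathbb P(U_0\le a,\ U_1>a+\eta)>0$ for some $\eta>0$. As $U_0$ is not constant, its realized value is such an $a$ with positive probability. By the Glivenko–Cantelli theorem for the ergodic sequence $(U_{t-1},U_t)$, the frequencies of these events converge simultaneously for all $a$ and $\eta$. Thus $\liminf R_n/n>0$ with positive probability. ∎

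### 3.1 Diffusive losses on arbitrary constraint sets

Put $\beta=1$ for $d\le3$ and $\beta=2/(d-1)$ for $d\ge4$, so that $\alpha_d=1-\beta/2$.

**Theorem 3.2.** *Let the losses be diffusive. For every convex body $\mathcal W\subset\mathbb R^d$ and every $\varepsilon>0$, with probability tending to one,*

$$
R_n\le\sum_{t=1}^n\delta(S_t,1)\le n^{\alpha_d+\varepsilon}.
$$

The proof shows that $\delta(x,r)$ shrinks on average as $r$ decreases, provided that $x$ is spread like a point on a Brownian path. Call a finitely supported probability measure $\nu$ **$(r,\Lambda,\gamma)$-spread** if its support has diameter at most $\Lambda r/2$ and

$$
\nu\{x:\|\Pi_E(x-z)\|\le r\}\le\gamma\Lambda^{-\dim E} \tag{3}
$$

for every $z$ and every subspace $E$ of dimension one or two. The next lemma sorts points by the approximate dimension of the nearby set of leaders, and uses a different change of scale for each dimension.

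**Lemma 3.3.** *Let $r>0$, $\Lambda_0=1$, and $\Lambda_k\ge2\Lambda_{k-1}^3$ for $1\le k\le d$. There is a partition $X_0,\dots,X_d$ of $\mathbb R^d$ with the following properties.*

*(a) If $x\in X_0$, then $\delta(x,r)\le\sum_{k=1}^d\Lambda_k^{-1}\delta(x,\Lambda_kr)$.*

*(b) If $k\ge1$, $\gamma\ge1$ and $\nu$ is $(r,\Lambda_k,\gamma)$-spread, then for every $x_0\in\operatorname{supp}\nu$,*

$$
\int_{X_k}\delta(x,r)\,d\nu(x)\le C_0\,\gamma\,\Lambda_{k-1}^4\Lambda_k^{-\beta}\,\delta(x_0,\Lambda_kr),
$$

*where $C_0$ depends only on $d$.*

*Proof.* Write $\delta_x=\delta(x,r)$. Let $X_0$ consist of the points for which $\delta_x\le\Lambda_k^{-1}\delta(x,\Lambda_kr)$ for some $k\ge1$. Then (a) holds, and outside $X_0$,

$$
\delta_x>0,\qquad \delta(x,\Lambda_kr)\le\Lambda_k\delta_x\quad(0\le k\le d). \tag{4}
$$

For a compact set $A$, define $\tau_k(A)=\min_{\dim E=k}\operatorname{diam}(\Pi_{E^\perp}A)$. This is monotone in $A$, with $\tau_0=\operatorname{diam}$ and $\tau_d=0$. Place $x\notin X_0$ in $X_k$ if $k$ is the smallest positive index with $\tau_k(A(x,\Lambda_kr))\le\delta_x/\Lambda_k$.

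Fix $k\ge1$ and put $K=\Lambda_{k-1}$, $\Lambda=\Lambda_k$ and $\Delta=\delta(x_0,\Lambda r)$. For $x\in X_k$,

$$
\tau_{k-1}(A(x,Kr))\ge\delta_x/K,\qquad \tau_k(A(x,\Lambda r))\le\delta_x/\Lambda. \tag{5}
$$

*The case $k=d$.* Let $x\in X_d$ and $a,a'\in A(x,Kr)$. Since $a$ maximizes $\langle\cdot,y\rangle$ for some $y$ within $Kr$ of $x$, (4) gives

$$
\langle a'-a,x\rangle\le Kr\|a'-a\|\le K^2r\delta_x .
$$

For $x\ne0$, the choice $E=x^\perp$ shows that $\tau_{d-1}(A(x,Kr))\le K^2r\delta_x/\|x\|$. By (5), $\|x\|\le K^3r$. Covering this ball by slabs and using (3), we get $\nu(X_d)\le C\gamma K^3/\Lambda$.

If $\nu(X_d)>0$, then $\|x_0\|\le K^3r+\Lambda r/2\le\Lambda r$. As $\partial\Phi(0)=\mathcal W$, this gives $\Delta=\operatorname{diam}\mathcal W\ge\delta_x$, and (b) follows.

*The case $k<d$.* Let $A^*=\bigcup_{x\in\operatorname{supp}\nu}A(x,Kr)$. Then $A^*\subset A(x,\Lambda r)$ for every $x\in\operatorname{supp}\nu$, and in particular $\operatorname{diam}A^*\le\Delta$. Choose a $k$-dimensional subspace $E$ attaining $\tau_k(A^*)$. From now on, $x$ and $x'$ belong to $X_k\cap\operatorname{supp}\nu$. By (5),

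$$
\operatorname{diam}(\Pi_{E^\perp}A^*)\le\delta_x/\Lambda. \tag{6}
$$

Consider the convex set $C_x=\operatorname{conv}\Pi_EA(x,Kr)$. Its diameter is at most $K\delta_x$ by (4). For a unit vector $u\in E$, apply the first inequality of (5) to the subspace $E\cap u^\perp$. Together with (6), it shows that the width of $C_x$ in direction $u$ is at least $\delta_x/K-\delta_x/\Lambda\ge\delta_x/(2K)$.

The centroid of a $k$-dimensional convex body is separated from each supporting hyperplane by at least $1/(k+1)$ of the corresponding width. Hence $C_x$ contains a ball of $E$ of radius $2\rho_x$, where $\rho_x=\delta_x/(4dK)$. Let $Q_x$ be the concentric ball of radius $\rho_x$. We claim that

$$
Q_x\cap Q_{x'}\ne\emptyset\quad\Longrightarrow\quad\|\Pi_E(x-x')\|\le16dK^3r. \tag{7}
$$

Let $q\in Q_x\cap Q_{x'}$. We may assume that $\Pi_E(x-x')\neq0$, and we let $u$ be its direction. Since $q-\rho_xu\in C_x$ and $q+\rho_{x'}u\in C_{x'}$, there are $a\in\partial\Phi(y)$ and $a'\in\partial\Phi(y')$ with

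$$
\|y-x\|\le Kr,\qquad\|y'-x'\|\le Kr,\qquad\langle a-a',u\rangle\le-(\rho_x+\rho_{x'}).
$$

Moreover, $\|\Pi_E(a-a')\|\le K(\delta_x+\delta_{x'})$, because $q\in C_x\cap C_{x'}$, and $\|y-y'\|\le2\Lambda r$. Monotonicity of $\partial\Phi$ and (6) give

$$
0\le\langle a-a',y-y'\rangle\le-(\rho_x+\rho_{x'})\|\Pi_E(x-x')\|+2K^2r(\delta_x+\delta_{x'})+2r\delta_x ,
$$

which proves (7).

Put $k'=\min\{k,2\}$. Project onto a $k'$-dimensional subspace of $E$, and cover a ball of radius $16dK^3r$ in it by $CK^{3k'}$ balls of radius $r$. By (3) and (7), for every $q\in E$,

$$
\nu\{x\in X_k:q\in Q_x\}\le C\gamma(K^3/\Lambda)^{k'} .
$$

All the $Q_x$ lie in $\operatorname{conv}\Pi_EA^*$, whose $k$-dimensional volume is at most $C\Delta^k$. Integration over $q$ gives

$$
\int_{X_k}\delta_x^k\,d\nu\le CK^k\gamma(K^3/\Lambda)^{k'}\Delta^k .
$$

Hölder's inequality now yields (b), since $\beta\le k'/k\le1$. ∎

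*Proof of Theorem 3.2.* The first inequality follows from (1) and (2). For the second, fix $0<\varepsilon<\min\{\beta,1/10\}$ and $p>0$.

**Choice of scales.** A *block* is an integer interval of the form $[a2^i,(a+1)2^i)$. For $j\ge0$ and $h$ a power of two, a *$(j,h)$-block* is a block of length $4^{j+h}/h^2$. With $r=2^j$ and $\Lambda=2^h$, call such a block $I$ *good* if both of the following hold:

- The set $\{Z_s:s\in I\}$ has diameter at most $\Lambda r/4$.
- For all $z$ and all $E$ of dimension one or two, the fraction of $s\in I$ with $\|\Pi_E(Z_s-z)\|\le2r$ is at most $h^6\Lambda^{-\dim E}$.

By Lemma A.1, we can choose powers of two $h_1<\dots<h_d$ successively so that, for all large $j$, a $(j,h_k)$-block is good with probability at least $1-p/d$. With $\Lambda_0=1$ and $\Lambda_k=2^{h_k}$, we can also require that $\Lambda_k\ge4\Lambda_{k-1}^3$ and

$$
\Lambda_k^{-1}+C_0h_k^6\Lambda_{k-1}^4\Lambda_k^{-\beta}\le\frac{\Lambda_k^{-(\beta-\varepsilon)}}{2d}. \tag{8}
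$$

In the rest of the proof, $n$ is large and constants may depend on these choices.

Level $j$ is *bad for $s$* if, for some $k$, the $(j,h_k)$-block containing $s$ is not good. Let $b(s)$ count the bad levels in $[0,\log_2n]$. Call $s$ *regular* if $\|Z_{s+i}-Z_s\|\le n^\varepsilon\sqrt{|i|}$ for all $|i|\le n$. Finally, let

$$
V(s)=\sum_{t=s+1}^{s+n}\delta(S_t-S_s,1).
$$

We will prove that, for every realization,

$$
\frac1n\sum_{s=0}^{n-1}\mathbf 1\{s\text{ is regular}\}\,4^{-b(s)}V(s)\le Cn^{\alpha_d+3\varepsilon}. \tag{9}
$$

Let us first deduce the theorem. Choose $s$ uniformly from $[0,n)$, independently of the losses. By stationarity, $V(s)$ has the law of $V(0)$. By Lemma A.2, $s$ is regular with probability $1-o(1)$. Also $\mathbb Eb(s)\le p\log_2n+O(1)$, so $4^{b(s)}\le n^{2\varepsilon}$ except with probability $p/\varepsilon+o(1)$. Markov's inequality and (9) give

$$
\limsup_{n\to\infty}\mathbb P\big(V(0)>n^{\alpha_d+6\varepsilon}\big)\le p/\varepsilon .
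$$

Since $p$ is arbitrary and $\varepsilon$ can be arbitrarily small, the theorem follows.

**Removing the drift.** Group the terms of (9) by the endpoint $t\le2n$ and by the power of two $m$ with $m\le t-s<2m$. The groups with $m\le\sqrt n$ contribute at most $4\sqrt n$ to each $V(s)$.

Fix $t$ and $\sqrt n<m\le n$. Let $J\ge0$ be the largest integer with $N:=4^{J+h_d}\le mn^{-4\varepsilon}$. At most $3m/N$ blocks of length $N$ contain a regular starting time from this group. Let $I^*$ be one of them, with last element $s^+$. For all $s\in I^*$,

$$
t-s\ge m/2,\qquad\|Z_t-Z_s\|\le3n^\varepsilon\sqrt m .
$$

Define

$$
c_s=\frac{t-s^+}{t-s}\le1,\qquad x(s)=c_s(S_t-S_s)=(t-s^+)\mu+c_s(Z_t-Z_s).
$$

By homogeneity, $\delta(S_t-S_s,1)\le\delta(x(s),1)$. We also have $1-c_s\le2N/m$ and $|c_s-c_{s'}|\le2|s-s'|/m$.

Suppose that $s,s'$ lie in a good $(j,h_k)$-block $I\subset I^*$ with $j\le J$. Then $|s-s'|\le2^j\Lambda_d\sqrt N$, and

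$$
\begin{aligned}
\|x(s)-x(s')+Z_s-Z_{s'}\|
&=\|(c_s-c_{s'})(Z_t-Z_{s'})+(1-c_s)(Z_s-Z_{s'})\|\\
&\le C2^jn^{-\varepsilon}\le2^j .
\end{aligned}
$$

So on $I$ the points $x(s)$ are within $2^j$ of a translate of the points $-Z_s$. Their empirical measure is therefore $(2^j,\Lambda_k,h_k^6)$-spread.

**Induction over scales.** Let $b_j(s)$ count the bad levels in $[j,J]$, with $b_j=0$ for $j>J$. Put

$$
F_j=\frac1N\sum_{s\in I^*}4^{-b_j(s)}\delta(x(s),2^j).
$$

Fix $j\le J$, and take the partition of Lemma 3.3 for $r=2^j$. The terms of $F_j$ fall into three classes.

- Times for which level $j$ is bad contribute at most $F_{j+1}/4$.
- Times with $x(s)\in X_0$ contribute at most $\sum_k\Lambda_k^{-1}F_{j+h_k}$. This follows from part (a), since $b_j\ge b_{j+h_k}$.
- Every other time has $x(s)\in X_k$ for some $k\ge1$ and lies in a good $(j,h_k)$-block $I\subset I^*$. The function $b_{j+h_k}$ is constant on $I$, because all the blocks that define it are at least as long as $I$. Applying part (b) to each such block bounds the contribution of $X_k$ by $C_0h_k^6\Lambda_{k-1}^4\Lambda_k^{-\beta}F_{j+h_k}$.

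By (8),

$$
F_j\le\frac14F_{j+1}+\frac1{2d}\sum_{k=1}^d2^{-(\beta-\varepsilon)h_k}F_{j+h_k}.
$$

For $j>J$ we have $F_j\le2$. Downward induction gives $F_j\le2\cdot2^{(\beta-\varepsilon)(j-J)}$ for all $j\ge0$. Since $2^J\ge c\sqrt m\,n^{-2\varepsilon}$, it follows that $F_0\le Cm^{-\beta/2}n^{3\varepsilon}$.

As $b(s)\ge b_0(s)$, the group $(t,m)$ contributes at most $Cm^{\alpha_d}n^{3\varepsilon}$ to the sum in (9). Summing over the powers of two $m\le n$ and over $t\le2n$, and dividing by $n$, proves (9). ∎

### 3.2 A matching lower bound

For $d\le3$, the exponent $1/2$ is attained by losses with independent random signs as coordinates, on a segment parallel to an axis. There the regret is of the order of the number of returns of a simple random walk to zero. The next result covers the other dimensions.

**Theorem 3.4.** *For every $d\ge4$, there are a convex body in $\mathbb R^d$ and a bounded, stationary, ergodic, diffusive loss sequence such that, with probability tending to one,*

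$$
R_n\ge n^{(d-2)/(d-1)}(\log n)^{-12}.
$$

*The leader is almost surely unique in every round after the first.*

We construct a diffusive walk that typically follows one of only $n^{1+o(1)}$ trajectories up to time $n$, and that pauses for $n^{1-o(1)}$ rounds along the way. We then give $\mathcal W$ a face perpendicular to each likely location of the pause.

*Proof.* **The process.** For $j\ge20$, let $q_j$ be the smallest power of two with $q_j\ge j^2$. Then $q_j^2\le2^j$, $q_{j+1}\le2q_j$ and $\sum_j1/q_j<\infty$.

Let $\theta$ be a uniformly random $2$-adic integer. A *$j$-cell* consists of $2^j$ consecutive integers, starting at some $t$ with $\theta+t\equiv0\pmod{2^j}$. Write

$$
(\theta+t)\bmod 2^jq_j=2^j\big(a_j(t)+u_j(t)\big),\qquad a_j(t)\in\{0,\dots,q_j-1\},\quad u_j(t)\in[0,1).
$$

We call $a_j(t)$ the *address* of the $j$-cell containing $t$. A cell with address zero is a *trap*. A cell is *active* if it is not contained in any trap.

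Let $\psi(u)=\min\{u,1-u\}$, and define a staircase version $\psi_j$ as follows. On each *step* $[a/q_j,(a+1)/q_j]$, it equals $\psi(a/q_j)$ for the first fraction $1-1/q_j$ of the step, called the *flat part*, and then moves linearly to $\psi((a+1)/q_j)$. Thus $\psi_j$ vanishes at $0$ and $1$, is $q_j$-Lipschitz, has total variation one, and is within $1/q_j$ of $\psi$. Measured in rounds, a step has length $\ell_j=2^j/q_j$, which is nondecreasing in $j$.

For deterministic vectors $v_j(a)\in\mathbb R^d$, set

$$
Y_j(t)=2^{j/2}v_j(a_j(t))\,\psi_j(u_j(t))\,\mathbf 1\{\text{the $j$-cell of $t$ is active}\},
$$

$$
Y(t)=\sum_{j\ge20}\big(Y_j(t)-Y_j(0)\big). \tag{10}
$$

By Lemma A.3, the vectors can be chosen so that $Y$ has bounded increments and $n^{-1/2}Y(n\,\cdot)$ converges to standard Brownian motion. Let $(\xi_t)$ be i.i.d., uniform on the unit ball and independent of $\theta$. Define the losses by

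$$
S_t=\kappa\big(Y(t)+\xi_t-\xi_0\big),
$$

where $\kappa>0$ is chosen so that $\|g_t\|\le1$.

The vector $g_t$ is a fixed function of $(\theta+t,\xi_{t-1},\xi_t)$. The map $\theta\mapsto\theta+1$ is ergodic, and so is its product with a Bernoulli shift. Hence the losses are stationary and ergodic. Since $S_n/n\to0$ in probability, they have mean zero, and they are diffusive. For $t\ge1$, the vector $S_t$ has a density, so $\Phi$ is almost surely differentiable at $S_t$.

**The pauses.** Fix a large $i$ and put $T=2^iq_i$. Let $t_0\in[1,T]$ satisfy $\theta+t_0\equiv0\pmod T$, so that a trap of level $i$ starts at $t_0$. We claim that, with probability $1-o(1)$ as $i\to\infty$,

$$
Y\text{ is constant on }[t_0,t_0+\ell_i/2]. \tag{11}
$$

The layers $Y_j$ with $j\le i$ vanish on this interval. If $j>i$ and $\ell_j\le T$, then $t_0$ starts a step of layer $j$, and the interval lies in its flat part.

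If $\ell_j>T$, the distance from $t_0$ to the end of its step is uniform on $\{T,2T,\dots,\ell_j\}$. Since $\ell_i\le T$, the interval can leave the flat part only if this distance is less than $2\ell_j/q_j$. That has probability at most $2/q_j$. Summing over $j>i$ proves the claim.

Next let $J=i+\lceil5\log_2i\rceil$. Except with probability at most

$$
\sum_{j>J}\big(3/q_j+T/\ell_j\big)=o(1),
$$

the interval $[0,T]$ meets no trap of level greater than $J$ and lies in a flat part of every layer $j>J$. On this event, $Y(t_0)$ is determined by $\theta\bmod2^Jq_J$. So there is a deterministic set $\mathcal N_i\subset\mathbb R^d$ with

$$
|\mathcal N_i|\le2^Jq_J\le C2^ii^7,\qquad\mathbb P\big(Y(t_0)\in\mathcal N_i\big)\to1. \tag{12}
$$

**The constraint set.** Let $\mathcal W_i$ be the body that Lemma A.4 provides for $\mathcal N_i$. Take the Minkowski sum $\mathcal W=\sum_{i\ge i_0}i^{-2}\mathcal W_i$, where $i_0$ is large. It lies in the unit ball. Faces add under Minkowski addition, so

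$$
\operatorname{diam}\partial\Phi(x)\ge ci^{-2}|\mathcal N_i|^{-1/(d-1)}\qquad(x\in\mathcal N_i). \tag{13}
$$

**The regret during a pause.** Condition on $\theta,\xi_0,\dots,\xi_{t-1}$, which determine $w_t$ and $x=Y(t)$. Let $\rho=1-\|\xi_0\|>0$, and let $a,a'$ realize the diameter of $\partial\Phi(x)$. By (1), $D_t=\kappa G(\xi_t-\xi_0)$, where

$$
G(y)=\Phi(x+y)-\langle w_t,x+y\rangle .
$$

Since $\langle a,x\rangle=\langle a',x\rangle\ge\langle w_t,x\rangle$, we have $G(y)+G(-y)\ge|\langle a-a',y\rangle|$. The density of $\xi_t-\xi_0$ is constant on the symmetric set

$$
\{y:\|y\|\le\rho,\ |\langle a-a',y\rangle|\ge\rho\|a-a'\|/2\},
$$

and $G\ge\rho\|a-a'\|/4$ on at least half of this set. Hence, with conditional probability at least $c\rho^d$,

$$
D_t\ge\tfrac14\kappa\rho\operatorname{diam}\partial\Phi(x). \tag{14}
$$

Given $n$, take the largest $i$ with $2\cdot2^iq_i\le n$. Then $n\asymp2^ii^2$, the pause in (11) ends by round $n$, and its length is at least $cn/i^4$. Conditionally on $\theta$ and $\xi_0$, Azuma's inequality shows that (14) holds in a fraction at least $c\rho^d$ of its rounds, with probability tending to one. All the $D_t$ are nonnegative. Combining (11)–(14), with probability tending to one,

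$$
R_n\ge c\kappa\rho^{d+1}\,\frac n{i^4}\,i^{-2}\,(ni^5)^{-1/(d-1)} .
$$

Since $i\asymp\log n$ and $\rho>0$ almost surely, the theorem follows. ∎

The same process shows that Theorem 3.2 cannot be strengthened to a bound in expectation. Take the smallest $i$ with $\ell_i\ge4n$. With probability at least $c/q_i^2$, the interval $[0,n]$ lies inside a pause as in (11). Then $Y(t)=0$ throughout, and (14) applies with $\partial\Phi(0)=\mathcal W$. Thus $\mathbb ER_n=\Omega(n/\log^4n)$ on every convex body with more than one point.

Nor does the growth condition restore the exponent $1/2$. Append to the losses an independent i.i.d. coordinate, uniform on $[1/2,1]$, rescale, and use the constraint set $\mathcal W\times\{0\}$. The losses remain diffusive, their running mean is bounded away from zero, and the regret changes only by the scale factor.

### 3.3 Polytopes and curved constraint sets

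Recall that $\mathcal W$ is $\lambda$-strongly convex if, for all $w,w'\in\mathcal W$ and $a\in[0,1]$, it contains the ball with centre $aw+(1-a)w'$ and radius $a(1-a)\lambda\|w-w'\|^2/2$. For such sets, and for polytopes, the motion of the leader is controlled by projections of dimension at most two.

**Corollary 3.5.** *Let the losses be diffusive, and let $\mathcal W$ be a polytope or a strongly convex set, in any dimension. For every $\varepsilon>0$, we have $\mathbb P(R_n>n^{1/2+\varepsilon})\to0$.*

*Proof.* Orthogonal projections of diffusive losses onto nonzero subspaces are diffusive.

Let $\mathcal W$ be a polytope. If $\delta(S_t,1)>0$, two distinct vertices $v,v'$ are tied at some point within distance one of $S_t$. Then $|\langle u,S_t\rangle|\le1$ for $u=(v-v')/\|v-v'\|$. For the body $[-1,1]\subset\mathbb R$, the function $\delta(z,1)$ equals $2\cdot\mathbf 1\{|z|\le1\}$. The claim follows from (2) and Theorem 3.2 in dimension one, applied to each of the finitely many vectors $u$.

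Now let $\mathcal W$ be $\lambda$-strongly convex. We may assume that $d\ge2$. The definition implies

$$
\langle S_t,w_{t+1}-w_t\rangle\ge\frac\lambda2\|S_t\|\,\|w_{t+1}-w_t\|^2 .
$$

The left side is $D_t$, so (2) gives $D_t\le\min\{2,2/(\lambda\|S_t\|)\}$. For the unit disk, $\delta(z,1)=\min\{2,2/\|z\|\}$. Since $\|\Pi_ES_t\|\le\|S_t\|$, it suffices to apply Theorem 3.2 to the unit disk of any fixed plane $E$. ∎

## 4 Conclusion

On stationary ergodic data, FTL can have linear regret only if the losses telescope in some direction. Under an invariance principle, its worst-case regret exponent is $1/2$ in dimensions up to three and $(d-2)/(d-1)$ beyond. Polytopes and strongly convex sets retain the exponent $1/2$ in every dimension.

Two finer questions remain open. We have not determined the best factor hidden in $n^{o(1)}$. Also, if the mean loss is required to be nonzero and $d\ge4$, our results only place the worst-case exponent between $\alpha_{d-1}$ and $\alpha_d$.

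## A Appendix: Technical results

### A.1 Consequences of the invariance principle

**Lemma A.1.** *For diffusive losses, with $h$ running through the powers of two,*

$$
\lim_{h\to\infty}\limsup_{j\to\infty}\mathbb P\big(\text{a given $(j,h)$-block is not good}\big)=0 .
$$

*Proof.* Let $B$ be the limiting Brownian motion. We first show that, with probability tending to one as $\eta\to0$,

$$
\operatorname{Leb}\{u\in[0,1]:\|\Pi_E(B_u-z)\|\le\eta\}\le\eta^k\log^3(1/\eta) \tag{15}
$$

simultaneously for all $z$ and all $E$ of dimension $k\in\{1,2\}$.

Fix a tube $\{x:\|\Pi_E(x-z)\|\le5\eta\}$. From any starting point, the expected time spent in it during $[0,1]$ is at most

$$
\int_0^1\min\{1,C\eta^ku^{-k/2}\}\,du\le C\eta^k\log(1/\eta)=:a,
$$

where $C$ depends on the covariance. By Markov's inequality and the strong Markov property, this time exceeds $2al$ with probability at most $2^{-l}$, for every integer $l\geq1$. It therefore exceeds the right side of (15) with probability at most $\exp(-c\log^2(1/\eta))$.

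With probability tending to one, $B$ stays in the ball of radius $1/\eta$. Take an $\eta$-net of this ball and an $\eta^2$-net of the projections in operator norm. Within the ball, every tube of radius $\eta$ lies in one of the resulting $\eta^{-C}$ tubes of radius $5\eta$. A union bound proves (15).

By stationarity, consider the block $[0,\ell)$, where $\ell=(\Lambda r/h)^2$, $\Lambda=2^h$ and $r=2^j$. For fixed $h$, Skorokhod's representation theorem gives couplings under which

$$
\sup_{u\le1}\|\ell^{-1/2}Z_{\lfloor\ell u\rfloor}-B_u\|\le h/\Lambda
$$

with probability tending to one as $j\to\infty$. On this event, the block is good provided that the range of $B$ has diameter at most $h/4-2h/\Lambda$ and (15) holds with $\eta=3h/\Lambda$. Indeed, $(3h/\Lambda)^kh^3\le h^6\Lambda^{-k}$ for large $h$. Both conditions hold with probability tending to one as $h\to\infty$. ∎

**Lemma A.2.** *For diffusive losses and $0<\varepsilon<1/10$, with probability tending to one, $\|Z_i\|\le n^\varepsilon\sqrt{|i|}$ for all $|i|\le n$.*

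*Proof.* Call $j\ge0$ exceptional if $\max_{|i|\le4^j}\|Z_i\|>2^j\log n$. By stationarity and tightness, the probability of this tends to zero as $n\to\infty$, uniformly in $j$. By Markov's inequality, with probability tending to one, fewer than $(\varepsilon/2)\log_2n$ of the indices $j\le\log_2n$ are exceptional.

On this event, each $i$ with $1\le|i|\le n$ admits a non-exceptional $j$ with $\sqrt{|i|}\le2^j\le2n^{\varepsilon/2}\sqrt{|i|}$. Hence $\|Z_i\|\le2n^{\varepsilon/2}\sqrt{|i|}\log n$, which suffices for large $n$. ∎

### A.2 Lemmas for the lower bound

**Lemma A.3.** *The vectors $v_j(a)$ in (10) can be chosen so that $Y$ has bounded increments and $n^{-1/2}Y(n\,\cdot)$ converges in law to standard Brownian motion.*

*Proof.* We use two properties of the vectors.

(i) $\sup_jq_j^{-1}\sum_a\|v_j(a)\|^4<\infty$.

(ii) Fix a depth $L$. Consider the array of vectors assigned, through their addresses, to the $j$-cell containing $0$ and to its subcells down to level $j-L$. As $j\to\infty$, the law of this array under $\theta$ converges to that of independent standard Gaussian vectors.

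Draw all the $v_j(a)$ independently from $N(0,I_d)$. Both properties then hold almost surely. For (i), the averages have constant mean and variance $O(1/q_j)$, so Chebyshev's inequality and the Borel–Cantelli lemma apply.

For (ii), let $m$ be the uniformly distributed address of the $j$-cell. Its subcells at level $j-l$ have addresses $(2^lm+e)\bmod q_{j-l}$, where $0\le e<2^l$. For large $j$ these addresses are distinct and $q_{j-l}\ge q_j/2$. Each vector is therefore used by at most $2^{L+1}$ values of $m$. The average over $m$ of a bounded test function of the array has the Gaussian expectation as its mean, and has variance $O_L(1/q_j)$. Apply Chebyshev and Borel–Cantelli to a countable convergence-determining family of test functions, for each $L$.

Fix vectors satisfying (i) and (ii). From here on only $\theta$ is random, and constants may depend on the bound in (i). The increments of $Y_j$ are at most $2^{-j/2}q_j\max_a\|v_j(a)\|\le C2^{-j/2}q_j^{5/4}$, which is summable. Thus (10) converges and $Y$ has bounded increments.

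For comparison, form the series (10) on the same random grid, with an independent standard Gaussian vector for every cell, with $\psi$ in place of $\psi_j$, with all cells active, and with all levels $j\in\mathbb Z$. Its terms are integrals of the Haar functions of the grid, which form an orthonormal basis of $L^2(\mathbb R)$. This series is the Lévy–Ciesielski expansion of standard Brownian motion.

Let $2^J\le n<2^{J+1}$ and fix a positive integer $A$. We compare the two series on $[0,n]$ in three ranges of levels.

*Levels $j<J-A$.* The interval is covered by $C2^{J-j}$ consecutive $j$-cells, each with a uniform address. Bounding a maximum by an $\ell_4$ norm and using (i), we get

$$
\mathbb E\max_{0\le t\le n}\|Y_j(t)-Y_j(0)\|\le C2^{j/2}2^{(J-j)/4}.
$$

These bounds sum to at most $C2^{-A/4}\sqrt n$.

*Levels $j>J+A$.* The address and the position within a cell are independent, and $\psi_j$ has total variation one. Hence

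$$
\mathbb E\max_{0\le t\le n}\|Y_j(t)-Y_j(0)\|\le n\,\mathbb E\|Y_j(1)-Y_j(0)\|\le Cn2^{-j/2}.
$$

These bounds sum to at most $C2^{-A/2}\sqrt n$. Both estimates also hold for the Gaussian series.

*Levels $|j-J|\le A$.* Except with probability at most $2^{1-A}$, the interval $[0,n]$ lies in one cell of level $J+A$. The cell of this level containing $0$ meets a trap of level at least $J-A$ with probability at most $4^A\sum_{j\ge J-A}1/q_j=o(1)$. Replacing $\psi_j$ by $\psi$ changes the sum by $o(\sqrt n)$ in probability.

After this replacement, and outside these events, the sum divided by $\sqrt n$ is a function of the position of $0$ in the cell and of the array in (ii) with $L=2A$. The position and the array are independent. The function is Lipschitz in the array, with a constant depending only on $A$. By (ii), the bounded-Lipschitz distance between the laws of the two rescaled middle sums is at most $C2^{-A}+o(1)$.

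Letting $n\to\infty$ and then $A\to\infty$ completes the proof. ∎

**Lemma A.4.** *Let $d\ge2$, and let $\mathcal N\subset\mathbb R^d$ have $M\ge1$ elements. There is a convex body in the unit ball whose support function satisfies $\operatorname{diam}\partial\Phi(x)\ge cM^{-1/(d-1)}$ for every $x\in\mathcal N$.*

*Proof.* Minkowski's existence theorem states that a finite Borel measure on the unit sphere is the surface area measure of a convex body with interior points, provided that its centroid is the origin and it is not concentrated on a great subsphere (Schneider, 2014, Section 8.2). Apply it to

$$
\nu=\sigma+\frac1M\sum_{x\in\mathcal N\setminus\{0\}}\big(\mathrm{Dirac}_{x/\|x\|}+\mathrm{Dirac}_{-x/\|x\|}\big),
$$

where $\sigma$ is the uniform probability measure. Translate the resulting body $K$ so that it contains the origin.

For nonzero $x\in\mathcal N$, the face with normal $x$ has $(d-1)$-dimensional volume at least $1/M$, so its diameter is at least $cM^{-1/(d-1)}$. For $x=0$, the face is $K$, whose diameter is at least $c$ because its surface area is at least one.

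The surface area of $K$ is at most three, so the isoperimetric inequality gives

$$
C\ge\operatorname{vol}K=\frac1d\int\Phi_K\,d\nu\ge\frac1d\int\Phi_K\,d\sigma\ge c\operatorname{diam}K .
$$

Shrinking $K$ by a factor depending only on $d$ places it in the unit ball. ∎
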